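# A Short Optimality Proof for MIR Exploration with Stochastically-Ordered Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system is *mechanism-informed individually rational* (MIR) if, given everything it knows, each recommendation is at least as good in expectation as a default arm. Bahar, Ben-Porat, Leyton-Brown and Tennenholtz [2] proved that when the a priori inferior arms are stochastically ordered, an index algorithm with runtime $O(K\log K)$ is asymptotically optimal among MIR algorithms, where $K$ is the number of arms. Their proof rests on two long two-dimensional inductions. We give a short, self-contained proof of the same theorem. We show that, for any priors, the index policy stochastically maximizes the *number* of inferior arms explored. This follows from one identity for exponential random variables, which makes the MIR constraint exactly the inequality needed in the inductive step. Stochastic order is then used only to compare sets of equal size.

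## 1 Introduction

Recommender systems learn about their options through the agents they serve, so those agents bear the cost of exploration. To protect them, Bahar et al. [1] require every recommendation to match the agent's default arm in expectation, conditioned on the mechanism's information. Under this MIR constraint, an a priori inferior arm can be tried only in a lottery with a better arm. The lottery may select the better arm and reveal that it is in fact bad, after which it can no longer support exploration. The order of exploration therefore affects long-run welfare.

For stochastically ordered priors, Bahar et al. [2] solve this planning problem with a simple rule: mix any unexplored superior arm with the unexplored inferior arm of highest mean. Their analysis has three stages. A linear program first restricts attention to two-arm lotteries. An Equivalence Lemma, proved by a two-dimensional induction with four base cases, then shows that the resulting policies are all equally likely to explore every arm. Finally, a second two-dimensional induction compares the values of policies that start with adjacent arms.

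### 1.1 Our Contribution

We give a new proof of the main result of [2], under the same hypotheses.

**Theorem 1 (informal version of Corollary 1).** *If the a priori inferior arms are stochastically ordered, then the algorithm IREGB of [2] runs in time $O(K\log K)$, and its welfare converges to the optimum over all MIR algorithms.*

The proof separates *how many* inferior arms a policy explores from *which* ones it explores. For the first question we use a potential with the following property: deleting an arm lowers it by the arm's mean times a nonnegative factor common to all arms. A lottery with nonnegative mean thus cannot raise the potential in expectation. The second question is settled by a product formula for the terminal loss.

This replaces all three stages above. It treats arbitrary lotteries and history-dependent policies directly, and it gives a formula for the optimal value. We also prove the reduction from mechanisms to the planning problem, so no result of [1] or [2] is assumed.

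### 1.2 Related Work

Exploration by self-interested agents was introduced by Kremer et al. [5] and developed by Mansour et al. [6], among others. The MIR constraint and its treatment through a goal Markov decision process originate in [1].

Our potential comes from the gladiator game of Kaminsky, Luks and Nelson [4], popularized by Winkler [9]. Two teams fight a sequence of duels, with odds proportional to the fighters' strengths. Representing strengths by exponential lifetimes shows that the order of the fighters is irrelevant; see Rinott et al. [8, Proposition 4.1 and Remark 4.2]. With arms as fighters, this is the Equivalence Lemma of [2], and the calculation behind our Lemma 1 is this classical memorylessness argument. Lemma 2 is similar in spirit to the optimality of priority rules for scheduling jobs with exponential processing times [7].

The closest work is [2], together with its precursor [3], which follows the same proof strategy. We know of no other proof. The model, the algorithm and the optimality statements are theirs. Their appendix also compares terminal rewards as in Lemma 3, and contains a counterpart of the equality case of Lemma 2. Substituting the gladiator theorem into their proof would remove only its second stage. Our contribution is the upper bound in Lemma 2, valid for every policy, and the observation that it suffices for optimality.

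## 2 Problem Statement

We use the model of [2]. There is a set $A$ of $K$ arms with independent, integrable rewards $X(a)$, each drawn once and revealed when the arm is first pulled. Arm $a$ has a known distribution function $F_a$ and mean $\mu(a)\ne0$. A default arm $a_0$ has reward $0$, and $A^+=A\cup\{a_0\}$. For $s\subseteq A$, write
$$\operatorname{pos}(s)=\{a\in s:\mu(a)>0\},\qquad \operatorname{neg}(s)=\{a\in s:\mu(a)<0\}$$
for its *superior* and *inferior* arms. We abbreviate $s\setminus\{a\}$ to $s-a$, and let $M=\max_{a\in A^+}X(a)\ge 0$.

In round $t$, a mechanism maps the history $\mathcal I$ of pulled arms and their rewards to a *portfolio* $\boldsymbol p$, a distribution over $A^+$. An arm is drawn from $\boldsymbol p$ and pulled, and its reward is $r^t$. Conditioned on any history, the unexplored rewards are still independent and follow their priors. The mechanism is *MIR* if its portfolios always satisfy
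$$\sum_{a\in A}\boldsymbol p(a)\,\mathbb E[X(a)\mid\mathcal I]\ge0 .$$
Its social welfare is $SW_T=\mathbb E\big[\frac1T\sum_{t=1}^T r^t\big]$. We let $\mathrm{OPT}_T$ be the supremum of $SW_T$ over MIR mechanisms.

### 2.1 Stochastic Order

Arm $a$ *dominates* arm $b$ if $F_a\le F_b$ everywhere.

**Assumption 1.** Of any two arms in $\operatorname{neg}(A)$, one dominates the other.

Since $\mu(a)-\mu(b)=\int(F_b-F_a)$, a dominating arm has a strictly larger mean unless the two distributions coincide. Assumption 1 therefore gives
$$\mu(a)\ge\mu(b)\ \Longrightarrow\ F_a\le F_b\qquad\text{for all }a,b\in\operatorname{neg}(A).\tag{1}$$

## 3 An Auxiliary Goal Markov Decision Process

Once a mechanism has observed a positive reward, it can mix that arm with each remaining arm until it has found the best one. Planning thus matters only until the first positive reward. The goal Markov decision process (GMDP) of [2] isolates this stage.

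### 3.1 Constructing the GMDP

A state is a set $s\subseteq A$ of unexplored arms. It is *terminal* if $\operatorname{pos}(s)=\emptyset$. At a non-terminal state, a policy chooses a distribution on $s$ from
$$\mathrm{MIR}(s)=\Big\{\boldsymbol p\in\Delta(s):\sum_{a\in s}\boldsymbol p(a)\mu(a)\ge0\Big\},$$
and the process moves to $s-a$ with probability $\boldsymbol p(a)$. The choice may depend on the past of the process. Rewards are sampled only on termination, and ending at $u$ has expected payoff
$$R(u)=\mathbb E\big[M\cdot\mathbf 1\{X(a)>0\text{ for some }a\in A\setminus u\}\big].$$
We define $R(u)$ by this formula for every $u\subseteq A$. Deleting arms from $u$ can only increase it.

If no arm outside $u$ has a positive reward, then $M$ is the maximum over $u\cup\{a_0\}$. By independence,
$$R(u)=\mathbb E[M]-q(u)\,m(u),\tag{2}$$
where
$$q(u)=\prod_{a\in A\setminus u}F_a(0),\qquad m(u)=\mathbb E\Big[\max_{a\in u\cup\{a_0\}}X(a)\Big]=\int_0^\infty\Big(1-\prod_{a\in u}F_a(x)\Big)dx .$$

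Let $W(\pi,s)$ be the expected payoff of policy $\pi$ started at $s$, and let $W^\star(s)=\sup_\pi W(\pi,s)$.

### 3.2 An Optimal GMDP Policy

**Policy 1 (OGP [2]).** At a non-terminal state $s$, choose any $a\in\operatorname{pos}(s)$. If $\operatorname{neg}(s)=\emptyset$, play $a$. Otherwise, choose an arm $b\in\operatorname{neg}(s)$ of highest mean and play the zero-mean portfolio
$$\boldsymbol p(a)=\frac{-\mu(b)}{\mu(a)-\mu(b)},\qquad \boldsymbol p(b)=\frac{\mu(a)}{\mu(a)-\mu(b)} .$$

Everything below holds however $a$ is chosen and however ties for $b$ are broken.

**Theorem 2 ([2]).** *Under Assumption 1, $W(\mathrm{OGP},s)=W^\star(s)$ for every $s\subseteq A$.*

**Proof overview.** Lemma 1 gives the key property of the potential. Lemma 2 deduces that, for every $k$, OGP maximizes the probability of exploring at least $k$ inferior arms. Lemma 3 shows that the $k$ arms OGP explores first are the best $k$ to have explored. Only Lemma 3 uses Assumption 1.

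### 3.3 Proof of Theorem 2

Let $(E_a)_{a\in A}$ be independent exponential random variables of mean $1$, and define the potential
$$Q(s)=\Pr\Big(\sum_{a\in s}\mu(a)E_a\ge0\Big).$$

**Lemma 1 (Proportionality Lemma).** *If $s$ contains both a superior and an inferior arm, then there is $\lambda\ge0$ such that*
$$Q(s-a)=Q(s)-\lambda\mu(a)\qquad\text{for every }a\in s.$$

*Proof.* Take $a\in\operatorname{pos}(s)$ and $b\in\operatorname{neg}(s)$, and put $\alpha=\mu(a)$, $\beta=-\mu(b)$ and $Z=\alpha E_a-\beta E_b$. For $z\ge0$,
$$\Pr(Z>z)=\mathbb E\big[e^{-(z+\beta E_b)/\alpha}\big]=\frac{\alpha}{\alpha+\beta}\,e^{-z/\alpha},$$
and symmetrically $\Pr(Z<-z)=\frac{\beta}{\alpha+\beta}e^{-z/\beta}$. So the law of $Z$ is the mixture of the laws of $\alpha E_a$ and $-\beta E_b$ with weights proportional to $\alpha$ and $\beta$. Adding the independent terms of the other arms gives
$$(\alpha+\beta)\,Q(s)=\alpha\,Q(s-b)+\beta\,Q(s-a),$$
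which rearranges to
$$\frac{Q(s)-Q(s-a)}{\mu(a)}=\frac{Q(s)-Q(s-b)}{\mu(b)} .$$
This holds for every superior $a$ and inferior $b$, so the ratio has one value $\lambda$ on all of $s$. It is nonnegative because deleting a superior arm lowers the sum that defines $Q$. ∎

Fix an ordering of $\operatorname{neg}(A)$ by non-increasing mean. For $0\le k\le|\operatorname{neg}(s)|$, let $s[k]$ consist of $\operatorname{pos}(s)$ and the first $k$ arms of $\operatorname{neg}(s)$. Let $N$ be the number of inferior arms explored during a run started at $s$.

**Lemma 2 (Counting Lemma).** *For every state $s$, every $0\le k\le|\operatorname{neg}(s)|$ and every policy,*
$$\Pr(N\ge k)\le Q(s[k]),$$
*with equality for OGP.*

*Proof.* We induct on $|s|$. If $k=0$, both sides equal $1$. If $k\ge1$ and $s$ is terminal, both equal $0$. Otherwise, let $v=s[k]$, let $b$ be the last inferior arm of $v$, and take $\lambda\ge0$ from Lemma 1 applied to $v$.

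Let $\boldsymbol p$ be the first portfolio, and condition on the arm $a$ drawn from it. By the inductive hypothesis, the conditional probability of $N\ge k$ is at most
$$\begin{aligned}
Q((s-a)[k])&=Q(v-a)=Q(v)-\lambda\mu(a)&&\text{if }a\in\operatorname{pos}(v),\\
Q((s-a)[k-1])&=Q(v-a)=Q(v)-\lambda\mu(a)&&\text{if }a\in\operatorname{neg}(v),\\
Q((s-a)[k-1])&=Q(v-b)=Q(v)-\lambda\mu(b)&&\text{if }a\in s\setminus v.
\end{aligned}$$
In the third case $\mu(a)\le\mu(b)$, so $Q(v)-\lambda\mu(a)$ is an upper bound in all three. Averaging over $a$ and using the MIR constraint,
$$\Pr(N\ge k)\le Q(v)-\lambda\sum_{a\in s}\boldsymbol p(a)\mu(a)\le Q(v).$$

For OGP, every step is an equality. The inductive hypothesis is tight, the portfolio has mean zero, and the third case can occur only when $\mu(a)=\mu(b)$. ∎

**Lemma 3.** *Under Assumption 1, among the $k$-element sets $D\subseteq\operatorname{neg}(s)$, any set of $k$ arms of highest mean maximizes $R(\operatorname{neg}(s)\setminus D)$.*

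*Proof.* We can reach such a set from any $D$ by swaps, each replacing some $b\in D$ with some $a\in\operatorname{neg}(s)\setminus D$ satisfying $\mu(a)\ge\mu(b)$. By (1), $F_a\le F_b$. Put $u=\operatorname{neg}(s)\setminus D$. A swap replaces $F_b(0)$ with $F_a(0)$ in $q(u)$, and replaces $F_a(x)$ with $F_b(x)$ in $m(u)$. Neither of these two nonnegative quantities increases, so by (2), $R(u)$ does not decrease. ∎

*Proof of Theorem 2.* A run from $s$ ends at $\operatorname{neg}(s)\setminus D$, where $D$ is the set of the $N$ inferior arms it explored. Let $n=|\operatorname{neg}(s)|$, and let $\rho_k$ be the maximum in Lemma 3. Monotonicity of $R$ gives $\rho_0\le\dots\le\rho_n$. By Lemma 2, every policy $\pi$ satisfies
$$\begin{aligned}
W(\pi,s)\le\mathbb E[\rho_N]&=\rho_0+\sum_{k=1}^n(\rho_k-\rho_{k-1})\Pr(N\ge k)\\
&\le\rho_0+\sum_{k=1}^n(\rho_k-\rho_{k-1})\,Q(s[k]).
\end{aligned}\tag{3}$$
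The last expression does not depend on $\pi$. Under OGP, the set $D$ always consists of $N$ arms of highest mean in $\operatorname{neg}(s)$, so the first inequality is tight by Lemma 3. The second is tight by Lemma 2. ∎

**Example 1.** In the running example of [2], arms $a_1,\dots,a_4$ have means $2,1,-1,-2$. By symmetry, $Q(A)=\frac12$. Deleting $a_1$, $a_2$, $a_3$ or $a_4$ gives $Q=\frac16,\frac13,\frac23$ or $\frac56$ respectively, so $\lambda=\frac16$. Formula (3) yields $W^\star(A)=\frac16R(\{a_3,a_4\})+\frac13R(\{a_4\})+\frac12R(\emptyset)$.

## 4 From the GMDP to an Asymptotically Optimal Algorithm

**Algorithm 1 (IREGB [2]).**

1. Follow OGP from $A$ until it reaches a terminal state $U$.
2. If no observed reward is positive, play $a_0$ forever.
3. Otherwise, let $a$ be the best explored arm and $x>0$ its reward. For each $b\in U$ in turn, repeat the portfolio with weight $\frac{x}{x-\mu(b)}$ on $b$ and the remaining weight on $a$, until $b$ is drawn. Then play the best arm forever.

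Every mixed portfolio here has conditional mean zero, and every arm played alone has nonnegative conditional mean. Hence IREGB is MIR.

Each portfolio except the last is kept until it reveals a new arm, so at most $K+1$ portfolios are computed. After one sort of $\operatorname{neg}(A)$, each takes $O(1)$ operations, using pointers to the next unexplored arms and a running maximum of the rewards. The total computation, apart from playing the rounds, is $O(K\log K)$.

Two observations link welfare to the GMDP. Both are stated asymptotically in [2], and we prove them in Appendix A.

**Observation 1.** *Every MIR mechanism satisfies $\mathbb E[r^t]\le W^\star(A)$ in every round $t$.*

**Observation 2.** $\lim_{T\to\infty}SW_T(\mathrm{IREGB})=W(\mathrm{OGP},A)$.

**Corollary 1 ([2]).** *Under Assumption 1, IREGB is an MIR algorithm with runtime $O(K\log K)$, and*
$$\lim_{T\to\infty}SW_T(\mathrm{IREGB})=\lim_{T\to\infty}\mathrm{OPT}_T=W^\star(A).$$

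*Proof.* The MIR property and the runtime were checked above. By Observation 1, $SW_T(\mathrm{IREGB})\le\mathrm{OPT}_T\le W^\star(A)$. By Observation 2 and Theorem 2, the left-hand side tends to $W^\star(A)$. ∎

## 5 Conclusion and Discussion

The index rule is optimal for two separate reasons. Taking inferior arms in order of their means maximizes the number explored, whatever the priors. Under stochastic order, it also explores the most valuable set of each size.

The argument gives slightly more than we stated. The functions $q$ and $m$ involve $F_a(x)$ only for $x\ge0$, so Theorem 2 and Corollary 1 hold whenever (1) holds on $[0,\infty)$. Also, for $k=|\operatorname{neg}(s)|$, the third case in the proof of Lemma 2 never occurs. Hence every policy that plays zero-mean portfolios while inferior arms remain explores all arms with probability $Q(s)$, which recovers the Equivalence Lemma.

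We have not revisited the convergence rates or the incentive-compatible variant in [2], nor their question about an optimal index without stochastic order. In that setting Lemma 2 still holds, but the arms that are easiest to explore need not be the most valuable.

## Appendix A: Proofs of the Observations from Section 4

**Proof of Observation 1.** Let $V(s)=\mathbb E[M]-W^\star(s)$. Every run from $s$ ends at a subset of $s$, so $W^\star(s)\ge R(s)$, and (2) gives
$$V(s)\le q(s)\,m(s).\tag{4}$$
A policy may play any feasible portfolio and then continue optimally, so
$$V(s)\le\sum_{a\in s}\boldsymbol p(a)V(s-a)\qquad\text{for all }\boldsymbol p\in\mathrm{MIR}(s).\tag{5}$$

Fix an MIR mechanism, extended past its horizon by playing $a_0$. Call a history *barren* if it contains no positive reward. For a barren history $\mathcal I$ with unexplored set $s$, let
$$G_h(\mathcal I)=\mathbb E\big[M\cdot\mathbf 1\{\text{the history is still barren }h\text{ rounds later}\}\mid\mathcal I\big].$$
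We show by induction on $h$ that
$$q(s)\,G_h(\mathcal I)\ge V(s).\tag{6}$$
For $h=0$ we have $G_0(\mathcal I)=m(s)$, so this is (4).

For $h\ge1$, let $\boldsymbol p$ be the portfolio chosen at $\mathcal I$. Condition on the drawn arm $a$, and let $\mathcal I'$ be the extended history.

- If $a\notin s$, then $\mathcal I'$ is barren with the same unexplored set. The conditional value of the left-hand side of (6) is $q(s)G_{h-1}(\mathcal I')\ge V(s)$.
- If $a\in s$, then $\mathcal I'$ is barren with probability $F_a(0)$. Since $q(s)F_a(0)=q(s-a)$, the conditional value is
$$q(s-a)\,\mathbb E\big[G_{h-1}(\mathcal I')\mid \mathcal I,\ a,\ X(a)\le0\big]\ge V(s-a).$$
When $F_a(0)=0$, the value is $0$, and the same bound follows from (4) because $q(s-a)=0$.

Writing $\theta=\sum_{a\in s}\boldsymbol p(a)$, we obtain
$$q(s)\,G_h(\mathcal I)\ge(1-\theta)V(s)+\sum_{a\in s}\boldsymbol p(a)V(s-a).$$
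If $\theta=0$, this is (6). Suppose $\theta>0$. All arms outside $s$ have known nonpositive rewards, so the MIR constraint forces $\sum_{a\in s}\boldsymbol p(a)\mu(a)\ge0$. The restriction of $\boldsymbol p/\theta$ to $s$ therefore lies in $\mathrm{MIR}(s)$. By (5), $\sum_{a\in s}\boldsymbol p(a)V(s-a)\ge\theta V(s)$, and (6) follows.

Finally, $r^t\le M$ always, and $r^t\le0$ if the history after round $t$ is barren. Applying (6) to the empty history, for which $s=A$ and $q(A)=1$,
$$\mathbb E[r^t]\le\mathbb E[M]-G_t(\emptyset)\le\mathbb E[M]-V(A)=W^\star(A).\qquad∎$$

**Proof of Observation 2.** Step 1 of IREGB lasts at most $K$ rounds and ignores the observed rewards, so $U$ is independent of $(X(a))_{a\in A}$. Given the rewards, each trial in Step 3 is repeated with a fixed positive success probability, so exploration ends almost surely. Hence, almost surely, for all large $t$,
$$r^t=M\cdot\mathbf 1\{X(a)>0\text{ for some }a\in A\setminus U\}.$$
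Since $|r^t|\le\sum_{a\in A}|X(a)|$, dominated convergence gives $\mathbb E[r^t]\to\mathbb E[R(U)]=W(\mathrm{OGP},A)$. The averages $SW_T(\mathrm{IREGB})$ have the same limit. ∎
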